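# FALSE CONVERGENCE OF THE MIDPOINT METHOD WITH PROBABILITY TENDING TO ONE FOR A CLASS OF LARGE CUBIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often the limit of a convergent midpoint iteration fails to solve the equation. Consider gradient systems in $\mathbb R^N$ with leading term $\|x\|^2x$ and Gaussian lower-order terms, and a starting point of fixed positive norm below an explicit bound. With probability tending to one as $N\to\infty$, the iterates converge, but to a point where the residual is asymptotically as large as at the start. The same holds for a general symmetric linear part with regular local spectrum, when there is no quadratic term, the starting direction and constant term are random, and a trace condition holds. We also treat $p(x)=\psi$ for every complex polynomial $p$ of degree at least three. As $|\psi|\to\infty$, all starting points in a given bounded set, except for a set of vanishing area, lead to a limit that is not a root.

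**MSC 2020.** 65H10, 65H05, 60B20, 37F10.

**Keywords.** Midpoint method, semilocal convergence, majorizing sequence, false limit, random polynomial system.

## 1. INTRODUCTION

Let $\mathcal F$ be a smooth map of $\mathbb R^N$, or of $\mathbb C$, into itself. We consider the equation

$$\mathcal F(x)=0\tag{1.1}$$

and the midpoint method

$$y_n=x_n-\mathcal F'(x_n)^{-1}\mathcal F(x_n),\qquad x_{n+1}=x_n-\mathcal F'\Big(\frac{x_n+y_n}2\Big)^{-1}\mathcal F(x_n),\qquad n\ge0.\tag{1.2}$$

The method goes back to Traub [15] and has order three at a regular solution [10]. Its semilocal convergence was studied by Argyros and Chen [2], by Ezquerro, Hernández and Salanova [8, 9], and by Argyros and Khattri [3]. Their criteria require $\|y_0-x_0\|$ to be small in terms of bounds on the derivatives of $\mathcal F$. It is observed in [3], for $x^m-\psi=0$ and $x_0=1$, that the iteration may converge although the classical criteria fail. This suggests a question: *when (1.2) converges outside the range of such criteria, how likely is its limit to be a solution?*

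For Newton's method the limit is always a solution, since $\mathcal F(x_n)=-\mathcal F'(x_n)(x_{n+1}-x_n)$. In (1.2), however, $y_n$ may escape to infinity while $x_n$ converges. We call $x_\infty=\lim x_n$ a *false limit* if $\mathcal F(x_\infty)\neq0$. For instance, the iterates for $x^3+100=0$ with $x_0=1$ converge to $0$ (Example 5.1).

Failures of this general kind have precedents. Higher-order methods have extraneous fixed points [18], and non-convergent starting points have been counted numerically [17]. Open sets of failure are unavoidable for purely iterative rational algorithms in one variable and degree at least four [11], and they occur for the Weierstrass method [14]. Newton's method with a line search can converge to a singular non-solution [6, 13]. These works show that bad starting points exist. We prove that, for the midpoint method, they are nearly all of the starting points in three situations:

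1. large Gaussian gradient systems with leading term $\|x\|^2x$, started at a fixed nonzero norm for which zero lies inside the limiting spectrum of the Jacobian (Theorem 4.1);
2. large systems $\|x\|^2x+Sx+b=0$ with random $b$ and $x_0$, under spectral assumptions on the symmetric matrix $S$ (Theorem 4.2);
3. complex equations $p(x)=\psi$ of any degree $d\ge3$, with $x_0$ in a bounded set and $|\psi|\to\infty$ (Theorem 4.4).

We know of no earlier result of this type for the method.

In the first two cases the mechanism is as follows. The Newton correction has length of order $\sqrt N$, so the midpoint step has length of order $1/N$. This is also the spacing of the hypersurfaces on which $\mathcal F'$ is singular. The iterates can jump over some of these hypersurfaces, but they soon meet one that cannot be crossed.

Section 2 studies the scalar sequences that describe this process. Section 3 gives a deterministic semilocal theorem on convergence to a false limit. Section 4 contains the main results, and Section 5 gives examples.

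## 2. MAJORIZING SEQUENCES

Let $(\alpha_k)_{k\in\mathbb Z}$ be a nondecreasing real sequence with $\alpha_k\to\pm\infty$ as $k\to\pm\infty$. Let $\xi_k$ and $\kappa$ be nonzero reals. Put

$$\Phi(t)=\sum_k\frac{\xi_k^2}{(t-\alpha_k)^2}\in(0,\infty],\tag{2.1}$$

with the convention $1/\infty=0$. The majorizing sequence of Section 3 will asymptotically obey the recurrence

$$s_0=0,\qquad s_{n+1}=s_n+\frac4{\Phi(\kappa s_n)}.\tag{2.2}$$

We call an index $j$ a *$\Lambda$-barrier* if

$$|t-\alpha_j|\,\Phi(t)>\Lambda\qquad\text{for all real }t\neq\alpha_j.\tag{2.3}$$

If $j$ is a $4|\kappa|$-barrier and $t^\star=\alpha_j/\kappa>0$, then $s_n<t^\star$ implies $s_{n+1}-s_n<t^\star-s_n$. Thus (2.2) is nondecreasing and bounded by $t^\star$. We now show that random data have barriers.

Point processes are locally finite and may have multiple points. We use the following standard facts [7]. A stationary point process on $\mathbb R$ is a mixture of ergodic ones. Almost surely it is either empty or unbounded in both directions. Independent, identically distributed marks preserve ergodicity.

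**Lemma 2.1.** *Let $\dots\le\ell_0<0\le\ell_1\le\dots$ be a stationary, almost surely nonempty point process of finite intensity. Let $Z_k$ be independent $\mathcal N(0,\beta^2)$ variables, $\beta>0$, independent of the process. Then the following holds almost surely. For every $\Lambda>0$ there are indices $j$, unbounded in both directions, that are $\Lambda$-barriers for all sequences satisfying*

$$\ell_k\le\alpha_k\le\ell_{k+1},\qquad|\xi_k|\ge|Z_k|\qquad(k\in\mathbb Z).\tag{2.4}$$

*Proof.* We may fix $\Lambda$ and assume that the process is ergodic, with intensity $\lambda\in(0,\infty)$. Put

$$d_k(t)=\operatorname{dist}(t,[\ell_k,\ell_{k+1}]),\qquad\delta_k(t)=1+\max\{|t-\ell_k|,|t-\ell_{k+1}|\}.$$

Call $j$ *good* if

$$\frac{Z_j^2}{\delta_j(t)}+d_j(t)\sum_{k\ne j}\frac{Z_k^2}{\delta_k(t)^2}>\Lambda\qquad\text{for all }t.\tag{2.5}$$

Under (2.4), every good index satisfies (2.3).

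By the ergodic theorem, $\ell_k/k\to1/\lambda$ as $|k|\to\infty$. Fix $\varepsilon\in(0,1)$. By the strong law of large numbers, the sum of $Z_k^2$ over the indices with $\delta_k(t)\le\varepsilon|t|$ is asymptotic to $2\varepsilon\lambda\beta^2|t|$ as $|t|\to\infty$. For $j=1$, the second term of (2.5) therefore has lower limit at least $2\lambda\beta^2/\varepsilon$. Since $\varepsilon$ is arbitrary, this term tends to infinity.

Consequently the index $1$ is good whenever $|Z_1|$ exceeds a finite random threshold that is independent of $Z_1$. This has positive probability. The points $\ell_j$ with $j$ good form a stationary ergodic point process. It is nonempty with positive probability, hence almost surely unbounded in both directions. $\square$

## 3. SEMILOCAL CONVERGENCE TO A FALSE LIMIT

We consider twice differentiable maps $\mathcal F:\mathbb R^N\to\mathbb R^N$ with symmetric Jacobians, and starting points $x_0$, for a sequence of dimensions $N\to\infty$. The dependence on $N$ is suppressed. Norms are Euclidean or induced by the Euclidean norm, and $\overline U(x,R)$ is the closed ball. The symbols $o$ and $O$ refer to $N\to\infty$. Put

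$$f=\mathcal F(x_0),\qquad A=\mathcal F'(x_0),\qquad B=\mathcal F''(x_0)(f,\cdot).$$

Let $a_k$ be the eigenvalues of $A$ in nondecreasing order, with orthonormal eigenvectors $u_k$. They are indexed by intervals of integers that exhaust $\mathbb Z$ as $N\to\infty$. For $K\ge1$ define

$$\rho_K(w)=\sum_k\frac{N\langle u_k,w\rangle^2}{(Na_k)^2+K^2}.$$

We use the following conditions.

- **(H1)** There is a constant $C$, independent of $N$, such that $\|x_0\|,\|f\|,\|A\|\le C$, the map $\mathcal F''$ is bounded by $C$ and $C$-Lipschitz on $\overline U(x_0,1)$, and
$$\big\|\mathcal F'(z)-\|z\|^2I-2zz^{T}\big\|\le C(1+\|z\|)\qquad(z\in\mathbb R^N).$$
- **(H2)** For each fixed $k$, $Na_k\to\alpha_k$ and $\sqrt N\langle u_k,f\rangle\to\xi_k$, where $\alpha_k$ and $\xi_k$ are as in Section 2.
- **(H3)** $\lim_{K\to\infty}\limsup_N\rho_K(f)=0$.
- **(H4)** For all fixed $k,l$, $\langle Bu_k,u_l\rangle\to\kappa\delta_{kl}$, where $\kappa\ne0$.
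- **(H5)** There is a $4|\kappa|$-barrier $j$ with $t^\star=\alpha_j/\kappa>0$.

Since $\|B\|\le C\|f\|$, condition (H4) implies $\liminf\|f\|>0$.

The first lemma describes both the Newton direction and the null vectors of nearby Jacobians.

**Lemma 3.1.** *Assume (H1)–(H3). Suppose that matrices $E=O(1)$, vectors $\tilde f=f+O(1/N)$, unit vectors $V$ and numbers $\tau\ge0$ satisfy*

$$(NA+E)V+\tau\sqrt N\,\tilde f=0.\tag{3.1}$$

*(a) The numbers $\tau$ are bounded, $\langle V,f\rangle\to0$, and the coordinate sequences $(\langle V,u_k\rangle)_k$ are precompact in $\ell^2(\mathbb Z)$.*

*(b) Suppose also that $\langle Eu_k,u_l\rangle\to-t\delta_{kl}$ for all fixed $k,l$. Then $\tau^2\to1/\Phi(t)$.*

*(c) In the situation of (b), suppose that $\tau=0$ for all $N$ and that the coordinates of $V$ converge to $v$. Then $v$ is a unit vector supported on $\{k:\alpha_k=t\}$, and $\sqrt N\langle V,f\rangle\to\sum_kv_k\xi_k$.*

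*Proof.* Take the inner product of (3.1) with $u_1$. Since $\xi_1\neq0$, it shows that $\tau$ is bounded. Hence

$$NAV+\tau\sqrt Nf=w,\qquad w=-EV+o(1)=O(1).\tag{3.2}$$

Let $P_K$ be the orthogonal projection onto the span of the $u_k$ with $|Na_k|>K$. By (H2), the remaining indices lie in a finite set independent of $N$. Inverting $A$ on the range of $P_K$, we have $\|(NA)^{-1}P_K\sqrt Nf\|^2\le2\rho_K(f)$. Therefore

$$\|P_KV\|\le\frac{\|w\|}K+\tau\sqrt{2\rho_K(f)},\tag{3.3}$$

$$\sqrt N\,|\langle V,P_Kf\rangle|\le\|NAV\|\sqrt{2\rho_K(f)}\le\big(\|w\|+\tau\sqrt N\|f\|\big)\sqrt{2\rho_K(f)}.\tag{3.4}$$

Precompactness follows from (3.3) and (H3). For fixed $K$ we have $\|(I-P_K)f\|=O(N^{-1/2})$, so (3.4) gives $\langle V,f\rangle\to0$. This proves (a).

For (b), pass to any subsequence on which $\tau\to\bar\tau$ and the coordinates of $V$ converge in $\ell^2$ to a unit vector $v$. Then $\langle EV,u_k\rangle\to-tv_k$, and (3.2) gives

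$$(\alpha_k-t)v_k=-\bar\tau\xi_k\qquad(k\in\mathbb Z).\tag{3.5}$$

If $t$ equals some $\alpha_k$, then $\bar\tau=0$. Otherwise $\|v\|=1$ gives $\bar\tau^2\Phi(t)=1$. This proves (b).

Part (c) follows from (3.5) and (3.4) with $\tau=0$, on letting first $N$ and then $K$ tend to infinity. $\square$

**Lemma 3.2.** *Assume (H1)–(H3) and fix $R>0$. Let $x\in\overline U(x_0,R/N)$ with $\mathcal F'(x)$ invertible. Put $D=-\mathcal F'(x)^{-1}\mathcal F(x)$ and $\tau=\sqrt N/\|D\|$. For large $N$ the next midpoint iterate $x_+$ exists, and uniformly in $x$,*

$$N(x_+-x)=-4\tau^2\big(f+o(1)\big).\tag{3.6}$$

*Proof.* It suffices to treat an arbitrary sequence of such points. Equation (3.1) holds with $E=N(\mathcal F'(x)-A)$, $\tilde f=\mathcal F(x)$ and $V=D/\|D\|$. By Lemma 3.1(a), $\|D\|\to\infty$ and $\langle V,f\rangle\to0$. By (H1),

$$\mathcal F'(x+D/2)=\tfrac14\|D\|^2\big(I+2VV^T+o(1)\big).$$

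Since $(I+2VV^T)^{-1}=I-\frac23VV^T$, we obtain (3.6). $\square$

**Theorem 3.3.** *Assume (H1)–(H5), and suppose that the iterates (1.2) are well defined. Then there is $R$ such that, for all large $N$,*

$$\sum_{n\ge0}\|x_{n+1}-x_n\|\le\frac RN.$$

*The iterates converge to a point $x_\infty$ at which $\mathcal F'$ is singular, and $\mathcal F(x_\infty)=\mathcal F(x_0)+O(1/N)$. In particular, $x_\infty$ is a false limit for large $N$.*

*Proof.* Define

$$\tau_n=\frac{\sqrt N}{\|y_n-x_n\|},\qquad t_0=0,\qquad t_{n+1}=t_n+4\tau_n^2.$$

Choose $\varepsilon\in(0,t^\star)$ so that $t^\star$ is the only value of $\alpha_k/\kappa$ in $[t^\star-\varepsilon,t^\star+\varepsilon]$. Put $R=(C+1)(t^\star+\varepsilon)$. By Lemma 3.2 and induction, as long as $t_n\le t^\star+\varepsilon$ we have $x_n\in\overline U(x_0,R/N)$ and

$$N(x_{n+1}-x_n)=-(t_{n+1}-t_n)\big(f+o(1)\big),\qquad\|x_{n+1}-x_n\|\le\frac{C+1}N(t_{n+1}-t_n).\tag{3.7}$$

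The error term is uniform in $n$.

We claim that, for large $N$, $t_n\le t^\star+\varepsilon$ for every $n$. The claim and (3.7) give the bound on the sum of the steps, the convergence of $x_n$, and the residual estimate. They also give $\|y_n-x_n\|\to\infty$ as $n\to\infty$, so $\mathcal F'(x_\infty)$ is singular.

Suppose the claim fails along a subsequence of dimensions. Let $X(\theta)$, $0\le\theta\le t^\star+\varepsilon$, be the piecewise linear path with $X(t_n)=x_n$, and put $J(\theta)=\mathcal F'(X(\theta))$. By (3.7) and (H1), uniformly in $\theta$ and $\theta'$,

$$N\big(J(\theta)-J(\theta')\big)=-(\theta-\theta')\big(B+o(1)\big).\tag{3.8}$$

Since $J(0)=A$, Lemma 3.1(b) applies to $E=N(J(\theta)-A)$ with $t=\kappa\lim\theta$ whenever the parameters $\theta$ converge.

*The path meets the singular set.* Let $\theta=t^\star\pm\varepsilon$. For large $N$, all the matrices

$$sJ(\theta)+(1-s)\Big(A-\frac{\kappa\theta}NI\Big),\qquad0\le s\le1,$$

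are invertible. Otherwise Lemma 3.1(c) would give a unit vector supported on the empty set $\{k:\alpha_k=\kappa\theta\}$. Hence $J(\theta)$ has exactly $\#\{k:Na_k<\kappa\theta\}$ negative eigenvalues.

Let $\mathcal C=\{k:\alpha_k=\alpha_j\}$ and $m=\#\mathcal C$. It follows that $m$ of the ordered eigenvalues of $J(\theta)$ change sign between $t^\star-\varepsilon$ and $t^\star+\varepsilon$. We obtain parameters $\theta_1,\dots,\theta_m$ in this interval and unit vectors $V_i\in\ker J(\theta_i)$, chosen orthogonal when their parameters coincide. Pass to a subsequence on which all $\theta_i$ and the coordinates of all $V_i$ converge. By Lemma 3.1(c), $\theta_i\to t^\star$, and the limits $v^{(i)}$ are unit vectors in $\mathbb R^{\mathcal C}$.

*One null vector is not orthogonal to the residual.* If $\theta_i\ne\theta_l$, symmetry gives

$$\big\langle(J(\theta_i)-J(\theta_l))V_i,V_l\big\rangle=0.$$

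Thus $\langle BV_i,V_l\rangle=o(1)$ by (3.8). By (H4), the vectors $v^{(i)}$ form an orthonormal basis of $\mathbb R^{\mathcal C}$. Hence $\sum_kv^{(i)}_k\xi_k\neq0$ for some $i$. For this $i$, Lemma 3.1(c) gives

$$\lim\sqrt N\,|\langle V_i,f\rangle|>0.\tag{3.9}$$

*The crossing step is impossible.* Choose $n=n(N)$ with $t_n\le\theta_i\le t_{n+1}$. Then

$$\langle V_i,\mathcal F(x_n)\rangle=\big\langle V_i,(J(\theta_i)-J(t_n))(y_n-x_n)\big\rangle.$$

By (H1) and (3.7), the absolute value of this expression is at most $4C(C+1)\tau_n/\sqrt N$. Since $\mathcal F(x_n)=f+O(1/N)$, (3.9) implies $\liminf_N\tau_{n(N)}>0$.

Pass to a subsequence on which $t_{n(N)}\to\theta\le t^\star$. Lemma 3.1(b) gives $\tau_{n(N)}^2\to1/\Phi(\kappa\theta)$. This limit is positive, so $\theta\ne t^\star$. Finally, $\theta_i-t_n\le4\tau_n^2$ yields

$$|\kappa\theta-\alpha_j|\,\Phi(\kappa\theta)\le4|\kappa|,$$

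which contradicts (H5). $\square$

## 4. TYPICAL CONVERGENCE TO A FALSE LIMIT

For a sequence of random problems, we say that the method *typically stalls* if the following holds. For every sequence $R_N\to\infty$, with probability tending to one, the iterates (1.2) are well defined, converge to a false limit $x_\infty$, and satisfy

$$\sum_{n\ge0}\|x_{n+1}-x_n\|\le\frac{R_N}N,\qquad\|\mathcal F(x_\infty)-\mathcal F(x_0)\|\le\frac{R_N}N\|\mathcal F(x_0)\|.$$

**Theorem 4.1.** *Fix $\beta_1>0$ and $\beta_2,\beta_3\ge0$. Let $G_m\in(\mathbb R^N)^{\otimes m}$, $m=1,2,3$, have mutually independent standard normal entries, and let $\mathcal F$ be the gradient of*

$$\frac14\|x\|^4+\frac1{\sqrt N}\sum_{m=1}^3\beta_m\langle G_m,x^{\otimes m}\rangle.$$

*Let $x_0$ be any deterministic vector of norm $r$, where $r$ is independent of $N$ and*

$$0<r^2<2\sigma,\qquad\sigma=\sqrt{2\beta_2^2+6\beta_3^2r^2}.\tag{4.1}$$

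*Then the midpoint method typically stalls.*

We call a sequence of random symmetric matrices $A^\circ$ *regular at zero* if both of the following hold:

- the eigenvalues of $NA^\circ$ converge in distribution, in the vague topology, to a stationary, almost surely nonempty point process;
- the expected number of these eigenvalues in $[-t,t]$ is at most $Ct$, for all $t>0$ and all $N$.

The limiting process then has finite intensity.

**Theorem 4.2.** *Let $\mathcal F(x)=\|x\|^2x+Sx+b$ and $x_0=re$. Here $S$ is symmetric, $e$ is uniform on the unit sphere, and $b\sim\mathcal N(0,\beta_1^2I/N)$ with $\beta_1>0$ fixed. The pair $(S,r)$ is random, although either component may be deterministic, and $(S,r)$, $e$, $b$ are independent. Suppose that $r^2I+S$ is regular at zero and that, for some constant $C$, with probability tending to one,*

$$\|S\|\le C,\qquad C^{-1}\le r\le C,\qquad\big|r^2+N^{-1}\operatorname{tr}S\big|\ge C^{-1}.\tag{4.2}$$

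*Then the midpoint method typically stalls.*

We need two facts about a matrix $W$ from the Gaussian orthogonal ensemble (GOE), of size $N-1$ and off-diagonal variance $1/N$. First, for $|\mu|<2$ the eigenvalues of $N(W-\mu I)$ converge in distribution to a dilation of the $\mathrm{Sine}_1$ process, which is stationary and almost surely nonempty [16]. Second, the expected number of eigenvalues of $W$ in an interval of length $t$ is at most $CNt$ [1]. Thus $r^2I+\sigma W$ is regular at zero under (4.1). The reduction of a Gaussian Hessian to the GOE, used below, is standard; compare [4].

*Proof of Theorems 4.1 and 4.2.* In both cases we can write

$$\mathcal F(x)=\|x\|^2x+Q(x,x)+Sx+b,\qquad x_0=re,$$

where $T(u,v,w)=\langle Q(u,v),w\rangle$ is a symmetric trilinear form. In Theorem 4.2, $Q=0$. We have

$$A=r^2I+2r^2ee^T+2rQ(e,\cdot)+S,$$

$$B=2\langle x_0,f\rangle I+2x_0f^T+2fx_0^T+2Q(f,\cdot).\tag{4.3}$$

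**Step 1: a reference matrix.** We find a matrix $A^\circ$, regular at zero, whose eigenvalues interlace those of $A$, and a rotation-invariant random vector $h$ independent of $A^\circ$. We also obtain a representation

$$f=\gamma_1Ae+\gamma_2e+b'+b.\tag{4.4}$$

Here $\gamma_1,\gamma_2$ are bounded in probability, and $b'$ is a centered Gaussian vector, independent of $A$, with covariance matrix of norm $O(1/N)$.

In Theorem 4.2 take $A^\circ=r^2I+S$ and $h=e$. Then $A$ is a positive rank-one perturbation of $A^\circ$, and $f=rAe-2r^3e+b$.

In Theorem 4.1, rotation invariance allows us to take $e$ as the first coordinate vector. Write $w^\perp$ for the projection of $w$ onto $e^\perp$. The following objects are independent:

- the vector $b$, and the scalars $T(e,e,e)$ and $\langle Se,e\rangle$;
- the isotropic Gaussian vectors $Q(e,e)^\perp$ and $(Se)^\perp$;
- the compressions $T_e$ and $S_\perp$ of $Q(e,\cdot)$ and $S$ to $e^\perp$;
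- the restriction $T_\perp$ of $T$ to $e^\perp$.

The matrices $T_e$ and $S_\perp$ are GOE matrices with off-diagonal variances $3\beta_3^2/(2N)$ and $2\beta_2^2/N$. Let

$$A^\circ=r^2I+2rT_e+S_\perp,\qquad h=(Ae)^\perp=2rQ(e,e)^\perp+(Se)^\perp.$$

Then $A^\circ$ is the compression of $A$ to $e^\perp$ and has the law of $r^2I+\sigma W$. Gaussian regression of $r^2Q(e,e)^\perp+r(Se)^\perp$ on $h$ gives (4.4).

In both cases, let $(a_k^\circ,u_k^\circ)$ be the ordered eigenpairs of $A^\circ$, and choose the indices so that

$$a_0^\circ<0\le a_1^\circ,\qquad a_k^\circ\le a_k\le a_{k+1}^\circ.\tag{4.5}$$

In particular, $Na_k$ is bounded in probability for each fixed $k$.

**Step 2: condition (H3).** Call a random vector $w$ *diffuse* if, for every $\varepsilon>0$,

$$\lim_{K\to\infty}\limsup_N\mathbb P(\rho_K(w)>\varepsilon)=0.$$

By interlacing, the expected number of the $Na_k$ in $[-t,t]$ is at most $Ct+1$. Hence $\mathbb E\rho_K(b)$ and $\mathbb E\rho_K(b')$ are at most a constant times $1/K$. So $b$ and $b'$ are diffuse.

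To treat $e$, put

$$m=e^T(A-iK/N)^{-1}e,\qquad m^\circ=h^T(A^\circ-iK/N)^{-1}h.$$

The Schur complement formula in Theorem 4.1, and the Sherman–Morrison formula in Theorem 4.2, give respectively

$$m=\frac1{\langle Ae,e\rangle-iK/N-m^\circ},\qquad m=\frac{m^\circ}{1+2r^2m^\circ}.$$

Thus $\operatorname{Im}m\le c/\operatorname{Im}m^\circ$, with $c=1$ or $c=1/(4r^4)$. Moreover,

$$\operatorname{Im}m=K\rho_K(e),\qquad\operatorname{Im}m^\circ\ge\frac{Y_K}{2K},\qquad Y_K=\sum_{|Na_k^\circ|\le K}N\langle u_k^\circ,h\rangle^2.$$

Therefore $\rho_K(e)\le2c/Y_K$.

Any fixed number of the variables $\sqrt N\langle u_k^\circ,h\rangle$ converge in law to independent, identically distributed, nondegenerate normal variables. The number of terms in $Y_K$ tends to infinity in probability as first $N$ and then $K$ tend to infinity. Hence so does $Y_K$, and $e$ is diffuse.

Since $\rho_K^{1/2}$ is a norm and $\rho_K(Ae)\le\|A\|^2\rho_K(e)$, (4.4) shows that $f$ is diffuse. It follows that $\sqrt N\langle u_k,f\rangle$ and $\sqrt N\langle u_k,e\rangle$ are bounded in probability for each fixed $k$. Here and below we use that $\|S\|$, $\|Q\|$ and $\|b\|$ are at most a constant with probability tending to one. For Gaussian arrays this is the usual net estimate.

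**Step 3: condition (H4).** All limits in this step are in probability. By Step 2, the two rank-one terms in (4.3) contribute $o(1)$ to $\langle Bu_k,u_l\rangle$. In Theorem 4.2 we have $\langle Se,e\rangle-N^{-1}\operatorname{tr}S\to0$ and $\langle b,e\rangle\to0$. Hence

$$\langle Bu_k,u_l\rangle=\kappa_N\delta_{kl}+o(1),\tag{4.6}$$

where $\kappa_N=2r^2(r^2+N^{-1}\operatorname{tr}S)$. By (4.2), $|\kappa_N|$ lies between two positive constants with probability tending to one.

In Theorem 4.1 we have $\langle e,f\rangle\to r^3$ and $\langle e,u_k\rangle\to0$. Thus

$$T(f,u_k,u_l)=T_\perp(f^\perp,u_k^\perp,u_l^\perp)+r^3\langle T_eu_k^\perp,u_l^\perp\rangle+o(1).$$

Gaussian regression gives

$$T_e=\frac{3r\beta_3^2}{\sigma^2}(A^\circ-r^2I)+W',$$

where $W'$ and $T_\perp$ are independent of $(A,f)$. Conditionally on $(A,f)$, their contributions are centered normal variables with variance $O((1+\|f\|^2)/N)$. Also

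$$\langle(A^\circ-r^2I)u_k^\perp,u_l^\perp\rangle=(a_k-r^2)\delta_{kl}+o(1)=-r^2\delta_{kl}+o(1).$$

So (4.6) holds with

$$\kappa_N=2r^4\Big(1-\frac{3r^2\beta_3^2}{\sigma^2}\Big)\ge r^4>0.$$

**Step 4: condition (H1) and existence of the iterates.** The norm bounds from Step 2 give (H1), with a fixed constant, with probability tending to one.

In Theorem 4.1 the matrix $A$ has a density, so it is almost surely invertible. In Theorem 4.2, regularity at zero makes $A^\circ$ almost surely invertible, and

$$\det A=\det A^\circ\cdot\big\langle e,(I+2r^2(A^\circ)^{-1})e\big\rangle.$$

This is almost surely nonzero unless $A^\circ=-2r^2I$. That event has probability tending to zero, because $Na_1^\circ$ is bounded in probability.

Fix all data except $b$, with $A$ invertible. Inductively, the determinants of the matrices inverted in (1.2) are rational functions of $b$. They all equal $\det A$ at the value of $b$ for which $\mathcal F(x_0)=0$. Hence they are all nonzero for almost every $b$.

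**Step 5: conditions (H2) and (H5).** Conditionally on all data except $b$, the variables $\sqrt N\langle u_k,f\rangle$ are independent and normal with variance $\beta_1^2$. Shifting a centered normal variable increases its absolute value stochastically. We can therefore construct independent $\mathcal N(0,\beta_1^2)$ variables $Z_k$, independent of $A^\circ$, such that

$$\sqrt N\,|\langle u_k,f\rangle|\ge|Z_k|.\tag{4.7}$$

Consider the countable family

$$Na_k^\circ,\quad Na_k,\quad Z_k,\quad\sqrt N\langle u_k,f\rangle,\quad\langle Bu_k,u_l\rangle,\quad\kappa_N,\quad\rho_K(f)\quad(K\in\mathbb N),$$

together with the indicator of the event that (H1) holds and the iterates exist. Assign the value $\infty$ to entries whose indices are absent.

Every sequence of dimensions has a subsequence along which this family converges in law in a countable product of copies of $[-\infty,\infty]$. By Skorokhod's representation theorem we may assume almost sure convergence. The problems themselves are realized on the same space by sampling their conditional laws given the family.

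The limits $\ell_k$ of $Na_k^\circ$ and the limiting $Z_k$ satisfy the assumptions of Lemma 2.1. Relations (4.5) and (4.7) give (2.4), and with Step 2 they give (H2). The limits of $\rho_K(f)$ decrease with $K$ and tend to zero in probability, so (H3) holds almost surely. Step 3 gives (H4). Lemma 2.1 supplies $4|\kappa|$-barriers on both sides of zero, which gives (H5).

Theorem 3.3 now applies almost surely along the subsequence, with a finite random constant $R$. For any $R_N\to\infty$, the required event therefore has probability tending to one along it. Since the original sequence of dimensions was arbitrary, both theorems follow. $\square$

**Remark 4.3.**

1. All these systems have solutions, since they are gradients of coercive functions.
2. The upper bound in (4.1) says that zero lies inside the limiting spectral interval $[r^2-2\sigma,r^2+2\sigma]$ of $\mathcal F'(x_0)$. We make no claim for $x_0=0$ or $r^2\ge2\sigma$.
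3. By rotation invariance, Fubini's theorem and Markov's inequality, Theorem 4.1 also describes individual systems. With probability tending to one, all but a vanishing fraction of the sphere $\|x_0\|=r$ leads to false limits.

We turn to one complex variable, where a large right-hand side takes the place of a large dimension. The proof uses the petal coordinate of Leau and Fatou [12]. The property of polynomial vector fields that it needs is classical, see [5], and we include an argument for it.

**Theorem 4.4.** *Let $p$ be a complex polynomial of degree $d\ge3$, and let $\Omega\subset\mathbb C$ be bounded and measurable. Apply (1.2) to $\mathcal F=p-\psi$. Outside a set of starting points in $\Omega$ whose area tends to zero as $|\psi|\to\infty$, the iterates are well defined and converge to a zero of $p'$. For large $|\psi|$ these limits are false.*

*Proof.* We may assume that $p$ is monic. For $p'(x)\neq0$ the midpoint is

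$$z=\frac{\psi}{2p'(x)}\Big(1+\frac{2xp'(x)-p(x)}\psi\Big).$$

Hence, uniformly on bounded sets, the next iterate is

$$x_+=x+\frac{2^{d-1}}d\,\psi^{2-d}\,p'(x)^{d-1}\big(1+O(1/|\psi|)\big).$$

It suffices to treat sequences $\psi\to\infty$ along which $(\psi/|\psi|)^{2-d}$ has a limit $\omega$. Then

$$x_+=x+\delta\,\phi(x)\big(1+o(1)\big),\qquad\phi=\omega\,(p')^{d-1},\qquad\delta=\frac{2^{d-1}}d|\psi|^{2-d}\to0.\tag{4.8}$$

This is a perturbed Euler scheme for $\dot x=\phi(x)$. Every zero of $\phi$ is multiple.

Near a zero $c$, write $\phi(x)=a(x-c)^{k+1}(1+O(x-c))$ with $k\ge1$, and put $\zeta=-1/(ka(x-c)^k)$. Choose $R$ large. On the punctured disc $|\zeta|\ge R$, for large $|\psi|$, we have

$$|\dot\zeta-1|\le\tfrac14,\qquad|\zeta(x_+)-\zeta(x)-\delta|\le\tfrac14\delta.$$

Let $G_c^\pm=\{x:\pm\operatorname{Re}\zeta+|\operatorname{Im}\zeta|>2R\}$. These two open sets cover a punctured neighborhood of $c$.

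On $G_c^+$, each midpoint step increases $\operatorname{Re}\zeta+|\operatorname{Im}\zeta|$ by at least $\delta/2$. An iteration that enters $G_c^+$ therefore stays there and converges to $c$. Along the flow, $-\operatorname{Re}\zeta+|\operatorname{Im}\zeta|$ decreases at rate at least $1/2$ while $|\zeta|\ge R$. Thus trajectories leave $G_c^-$ in finite time and cannot enter it from outside.

We claim that almost every trajectory enters some $G_c^+$. If a trajectory escapes to infinity in finite time, it eventually lies in the set where the nonconstant holomorphic function $\int_x^\infty dw/\phi(w)$ is real. Such trajectories form a null set.

Let $Y$ be the set of nonstationary points whose forward trajectories exist for all time and avoid every $G_c^\pm$. It is forward invariant. The flow preserves the measure with density $|\phi|^{-2}$, and $Y$ has finite measure. If this measure were positive, Poincaré's recurrence theorem would give a recurrent trajectory, which in the plane must be periodic. By the argument principle, a periodic trajectory encloses zeros of $\phi$ of total multiplicity one. This is impossible, so $Y$ is null.

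Every remaining nonstationary trajectory that avoids the sets $G_c^+$ lies in $Y$ from some integer time on. This proves the claim.

Fix $x_0$ whose trajectory enters $G_c^+$. Up to a time at which it lies in $G_c^+$, the trajectory is a compact arc avoiding the zeros of $p'$. By the convergence of Euler's scheme, for large $|\psi|$ the iterates (4.8) are defined, follow this arc and enter $G_c^+$. They then converge to $c$. Dominated convergence gives the assertion about area. Finally, $p(c)\ne\psi$ for large $|\psi|$. $\square$

The assumption $d\ge3$ cannot be dropped. For $d=2$, (1.2) is Halley's method. When the roots are distinct it is conjugate to $w\mapsto w^3$, and it converges to a root from almost every starting point.

## 5. NUMERICAL EXAMPLES

**Example 5.1.** Take the test equation $x^m-\psi=0$ of [3] with $m=3$ and $x_0=1$, but with $\psi=-100$. The iteration is

$$x_{n+1}=x_n\Big(1-\frac{12x_n^3(100+x_n^3)}{(100-5x_n^3)^2}\Big).$$

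For $0<x_n\le1$ the fraction lies in $(0,0.14)$. Hence $x_n$ decreases to a fixed point in $[0,1]$, which must be $0$.

| $n$ | $x_n$ | $y_n$ | $\mathcal F(x_n)$ |
|---|---|---|---|
| 0 | 1.0000 | −32.67 | 101.00 |
| 1 | 0.8657 | −43.90 | 100.65 |
| 2 | 0.7932 | −52.45 | 100.50 |
| 3 | 0.7430 | −59.88 | 100.41 |

*Table 5.1. The midpoint method for $x^3+100=0$.*

Newton's method from the same point jumps to $-32.67$ and then increases to the root $-\sqrt[3]{100}$.

**Example 5.2.** In Theorem 4.1 let $\beta_1=\beta_2=\beta_3=1$. Condition (4.1) becomes $0<r^2<12+\sqrt{152}$, which includes $0<r\le4.93$. For $r=1$,

$$\|\mathcal F(x_0)\|^2\to1+\beta_1^2+2\beta_2^2+3\beta_3^2=7$$

in probability. So the iteration converges with probability tending to one, and the norm of the residual at its limit tends to $\sqrt7$.

**Example 5.3.** Let $S=\operatorname{tridiag}(-1,0,-1)$, a shifted second-difference matrix, and let $r^2$ be uniform on $[\frac12,\frac32]$. Then $\|S\|\le2$ and $\operatorname{tr}S=0$, so (4.2) holds.

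The eigenvalues of $S$ are $-2\cos(k\pi/(N+1))$. Those of $N(r^2I+S)$ converge in distribution to a lattice of spacing $\pi\sqrt{4-r^4}$ with a uniform random shift. Their expected number in $[-t,t]$ is at most $2t$. Theorem 4.2 applies, so the method typically stalls on $\|x\|^2x+Sx+b=0$, however small the fixed constant $\beta_1>0$ is.
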